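# Phantom Cycles in Almost Periodically Correlated Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Cycles in the mean of an almost periodically correlated (APC) time series are identified by testing each frequency separately. The theory of this test rests on a cosecant summability condition. We show that the condition forces the set of frequencies to be scattered, so that it fails already for the mean $\exp(\cos t)$, and we ask at how many frequencies a test must then be wrong. Call an absent frequency a *phantom* if it is declared present with probability tending to one along a subsequence of sample sizes. For means with $p$-summable Fourier coefficients and tests that detect amplitudes of order $n^{-\gamma}$, $0<\gamma\le 1/2$, the smallest attainable worst-case Hausdorff dimension of the set of phantoms is $2\kappa\gamma/(3-2\gamma)$. Here $\kappa=p$ for $p\le1$ and $\kappa=2$ for $p>1$. The lower bound holds for every test, and subsampling attains it at $\gamma=1/2$. For any test with root-$n$ power, a generic almost periodic mean makes almost every frequency a phantom.

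**Keywords:** almost periodically correlated time series, frequency identification, subsampling, local power, Hausdorff dimension.

## 1 Introduction

The search for hidden periodicities has always carried the risk of finding cycles that do not exist. Fisher (1929) quantified the false cycles produced by noise. Walker (1971) and Hannan (1973) developed the estimation of a fixed number of true ones. An almost periodic mean may have infinitely many frequencies, possibly dense, so the mean itself becomes a second source of false cycles.

Lenart and Pipień (2012) model business fluctuations by such a mean. They scan a band of frequencies and compare the modulus of the Fourier transform with a subsampling critical value. The justification, which goes back to Lenart (2013), uses a summability condition with cosecant weights. Later work generalised the subsampling scheme (Lenart, 2018) and treated spectral estimation with a non-zero mean (Dudek and Lenart, 2023). To our knowledge, nobody has asked at which frequencies the test survives without the condition, or whether another test would survive at more.

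This paper answers both questions. We determine the Hausdorff dimension of the set of frequencies at which a test of given power must fail. Among tests with root-$n$ power, subsampling is optimal in this sense. For slower detection rates we construct an optimal test.

The closest statistical results concern the problem of Cover (1973): decide whether a scalar mean belongs to a known countable set. The Baire category obstruction there is known from Dembo and Peres (1994) and Koplowitz, Steif and Nerman (1995), and our Theorem 8.1 adapts that argument. Leshem (2026) characterises the exceptional sets in Cover's problem, relates them to unbounded difference quotients, and shows that they can have dimension zero. In our problem the countable set is unknown, and a requirement of power forces a positive dimension.

In analysis, Aubry (2006) and Bayart and Heurteaux (2012) computed dimensions of sets on which Fourier sums grow quickly, and Bayart, Buczolich and Heurteaux (2019) studied the generic growth of Birkhoff sums over rotations. These results concern a specified sum, whereas our lower bound covers all measurable decision rules. Peligrad and Wu (2010) proved a central limit theorem at almost every frequency for regular stationary processes. Our results show that an almost periodic mean in general destroys such almost-everywhere statements.

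Sections 2–5 describe the problem and the results, and Section 6 gives examples. The assumptions, formal statements and proofs are in the Appendix.

## 2 Basic notation and definitions

A real function $\mu$ on $\mathbb Z$ is almost periodic if it is a uniform limit of trigonometric polynomials; see Corduneanu (1989). Its Fourier coefficients and its countable set of frequencies are
$$m(\psi)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mu(t)e^{-i\psi t},\qquad \Psi=\Psi(\mu)=\{\psi\in\mathbb T:m(\psi)\ne0\},$$
where $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\langle u\rangle$ for the distance from $u$ to $2\pi\mathbb Z$.

For $0<p\le2$, let $\mathcal A_p$ be the class of real almost periodic functions for which
$$\|\mu\|_{(p)}=\|\mu\|_\infty+\Big(\sum_\psi|m(\psi)|^p\Big)^{1/\max(p,1)}<\infty .$$
It is complete in the metric $\|\mu-\mu'\|_{(p)}$. By Parseval's identity, $\mathcal A_2$ contains all real almost periodic functions. A property holds for a *generic* $\mu\in\mathcal A_p$ if it holds on a comeagre subset.

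We observe
$$X_t=\mu(t)+Z_t,\qquad t=1,\dots,n,$$
where $Z$ is a zero-mean series with a fixed law. The series $X$ is APC when the autocovariance of $Z$ is almost periodic in time. We use only the properties of $Z$ listed in Assumptions 8.1–8.3.

The *cosecant condition* (Lenart and Pipień, 2012, Assumption 8.1) is
$$\sum_{\psi\in\Psi\setminus\{x\}}\Big|m(\psi)\operatorname{cosec}\frac{\psi-x}2\Big|<\infty\qquad\text{for every }x\in\mathbb T. \tag{1}$$
A set is *scattered* if each of its non-empty subsets has an isolated point. We write $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension.

## 3 Testing problem

Fix a compact interval $I\subset(0,\pi)$ of length $|I|>0$, and let $\lambda$ be the uniform distribution on $I$. For each $x\in I$ we test
$$H_0:\ x\notin\Psi\qquad\text{against}\qquad H_1:\ x\in\Psi .$$
A *procedure* $\phi$ is any sequence of Borel functions $\phi_n:I\times\mathbb R^n\to[0,1]$. Its rejection probability at $x$, when the mean is a sequence $f$, is
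$$R_n(x,f)=E\,\phi_n\big(x;f(1)+Z_1,\dots,f(n)+Z_n\big).$$
The procedure is *consistent* if $R_n(x,\mu)\to1$ for all $\mu\in\mathcal A_2$ and all $x\in\Psi(\mu)\cap I$. Fix a nominal level $\alpha\in(0,1)$.

**Definition 3.1.** The sets of *phantom* and of *exceptional* frequencies are, respectively,
$$\mathcal G(\phi,\mu)=\{x\in I\setminus\Psi:\limsup_n R_n(x,\mu)=1\},$$
$$\mathcal E(\phi,\mu)=\{x\in I\setminus\Psi:\limsup_n R_n(x,\mu)>\alpha\}.$$

Clearly $\mathcal G\subset\mathcal E$. Our lower bounds concern $\mathcal G$ and our upper bounds concern $\mathcal E$.

To measure power, we add a weak cycle $v_{x,\theta}(t)=\cos(xt+\theta)$ with random frequency and phase:
$$\beta_n(f,\rho)=\int_I\int_0^{2\pi}R_n(x,f+\rho v_{x,\theta})\,\frac{d\theta}{2\pi}\,\lambda(dx).$$

**Definition 3.2.** A procedure *detects at rate $n^{-\gamma}$ on $\mathcal A_p$* if
$$\lim_{h\to\infty}\liminf_{n\to\infty}\beta_n(\mu,hn^{-\gamma})=1\qquad\text{for each }\mu\in\mathcal A_p .$$

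This is a weak requirement. Power is averaged over frequencies, and no uniformity in $\mu$ is imposed.

## 4 Subsampling procedure and its range of validity

For a sequence $f$, put
$$S^{t,\ell}f(x)=\ell^{-1/2}\sum_{j=t+1}^{t+\ell}f(j)e^{-ixj}.$$
Let $\bar X_n$ be the sample mean, and let $b=b(n)\to\infty$ with $b/n\to0$. The test statistic is $T_n(x)=|S^{0,n}(X-\bar X_n)(x)|$. Following Politis, Romano and Wolf (1999), let $g_n(x)$ be the lower empirical $(1-\alpha)$-quantile of the block statistics
$$|S^{t,b}(X-\bar X_n)(x)|,\qquad t=0,\dots,n-b .$$
Lenart and Pipień (2012) consider the critical value $g_n(x)$ and its centred version $g_n(x)-\sqrt{b/n}\,T_n(x)$. The *subsampling procedure* rejects when $T_n(x)$ exceeds the critical value. All our statements hold for both versions.

Condition (1) is restrictive. A set of frequencies admits coefficients satisfying (1) exactly when it is scattered. This is not an artefact of the method of proof. If $\Psi\cap I$ is not scattered, subsampling has uncountably many phantoms, however quickly the coefficients decrease (Theorems 8.1 and 8.2).

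The procedure nevertheless remains valid at most frequencies. Theorem 8.2 gives the following.

- For every almost periodic mean, $R_n(\cdot,\mu)\to\alpha$ in $\lambda$-measure.
- For $\mu\in\mathcal A_1$, we have $R_n(x,\mu)\to\alpha$ at each $x\in I$ such that
$$\sum_{\langle\psi-x\rangle\le r}|m(\psi)|=o(\sqrt r),\qquad r\to0. \tag{2}$$
For comparison, (1) makes this sum $O(r)$ at every $x\notin\Psi$.
- For $\mu\in\mathcal A_p$ with $p\le1$, condition (2) fails only on a set of $\mathcal H^{p/2}$-measure zero.

## 5 Power and phantom frequencies

### 5.1 The exact trade-off

For $0<\gamma\le1/2$ and $0<p\le2$, put
$$d(\gamma,p)=\frac{2\kappa\gamma}{3-2\gamma},\qquad \kappa=\begin{cases}p,&p\le1,\\2,&p>1.\end{cases}$$
Our main result is that, under Assumptions 8.1–8.3,
$$\min_\phi\ \sup_{\mu\in\mathcal A_p}\dim\mathcal G(\phi,\mu)=\min_\phi\ \sup_{\mu\in\mathcal A_p}\dim\mathcal E(\phi,\mu)=d(\gamma,p), \tag{3}$$
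where $\phi$ runs over all procedures that detect at rate $n^{-\gamma}$ on $\mathcal A_p$.

The lower bound holds for a generic mean (Theorem 8.4). The minimum is attained by a consistent procedure that does not depend on $p$. For $\gamma=1/2$ this is subsampling (Theorem 8.2), and for $\gamma<1/2$ it is the procedure of Section 5.2 (Theorem 8.3).

At $\gamma=1/2$ the dimension jumps from $1/2$ to $1$ as $p$ passes $1$. For $p>1$ we prove more: given any procedure with root-$n$ power, almost every frequency is a phantom for a generic mean. Thus the convergence in measure of Section 4 cannot be improved to convergence almost everywhere by changing the test.

The exponent has a simple interpretation. A cycle of amplitude $\rho$ can be located only to within about $r=n^{-3/2}/\rho$, the precision familiar from Walker (1971). A procedure that detects this cycle must therefore reject on most of an interval of length about $r$. Up to a logarithmic factor, a small perturbation in $\mathcal A_p$ can place $M=\rho^{-\kappa}$ such cycles in a sample of length $n$. For $\rho=n^{-\gamma}$, the solution of $Mr^d=1$ is $d(\gamma,p)$. The main task in the proof is to show that an arbitrary procedure, assumed only to detect one added cycle, must react to most of the $M$ cycles when they are all present.

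### 5.2 Cycle identification at slower rates

Let $0<\gamma<1/2$. To attain (3), a procedure must use the position of a peak as well as its height. Fix a smooth function $w\ge0$ with compact support in $(0,1)$, symmetric about $1/2$, with $\int w=1$. The *peak procedure* has three steps.

**Step 1 – tapering.** Let $N$ be the largest power of two not exceeding $n$. Compute $HX$, where
$$Hf(y)=\frac1N\sum_{t=1}^Nw(t/N)f(t)e^{-iy(t-N/2)} .$$

**Step 2 – locating peaks.** Divide $I$ into $\lceil N|I|\rceil$ intervals of equal length, called cells. For each cell $J$, let $a_J$ be the maximum of $|HX|$ on the closure $\bar J$, and let $\hat y_J$ be the smallest maximiser.

**Step 3 – decision.** Reject at $x\in J$ if
$$a_J>\frac1{\log N},\qquad\text{or if}\qquad a_J>N^{-\gamma}\ \text{ and }\ |x-\hat y_J|\le N^{\gamma-3/2}. \tag{4}$$

The first rule gives consistency and the second gives local power. For the finitely many $n$ with $N<2$ or $N|I|<1$, the procedure does not reject.

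## 6 Illustration

**Example 6.1.** Suppose that a detrended index has a single cycle in logarithms:
$$\log P_t=a\cos(\psi_0t)+e_t,$$
where $a>0$, $\psi_0/2\pi$ is irrational and $e_t$ is Gaussian white noise. Applied to $\log P_t$, subsampling has the correct limiting level at every absent frequency in $I$.

The mean of $P_t$ itself is proportional to $\exp(a\cos\psi_0t)$. For $k\ge 0$, the coefficient of this function at $\pm k\psi_0$ is
$$\sum_{j\ge0}\frac{(a/2)^{2j+k}}{j!\,(j+k)!}\in\Big(0,\ \frac{e^a(a/2)^k}{k!}\Big].$$
Hence the frequencies are dense and (1) fails, although the mean belongs to every $\mathcal A_p$. The noise $P_t-EP_t$ is an i.i.d. sequence multiplied by an almost periodic function, so Assumptions 8.1 and 8.2 hold. By Theorems 8.1 and 8.2, the phantoms of subsampling applied to $P_t$ form a comeagre subset of $I$ of dimension zero. Validity at all frequencies thus depends on whether logarithms are taken.

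**Example 6.2.** Some values of the optimal dimension (3) are as follows.

| Detection rate | $p=1/2$ | $p=1$ | $1<p\le2$ |
|---|---|---|---|
| $n^{-1/4}$ | $1/10$ | $1/5$ | $2/5$ |
| $n^{-1/3}$ | $1/7$ | $2/7$ | $4/7$ |
| $n^{-1/2}$ | $1/4$ | $1/2$ | $1$ (full measure) |

## 7 Concluding remarks

The cosecant condition covers only scattered sets of frequencies. Without it, absolute summability of the coefficients still makes subsampling valid outside a set of dimension at most $1/2$. No procedure with the same detection rate guarantees a smaller dimension. On the scale $\mathcal A_p$, absolute summability is exactly the boundary of almost-everywhere validity with root-$n$ power. Any polynomial loss in the detection rate restores almost-everywhere validity for all almost periodic means.

These results are asymptotic and concern each frequency separately. They do not address multiplicity in a finite scan, and they do not affect analyses in which the mean has finitely many frequencies. The peak procedure serves to prove sharpness, and its thresholds would need calibration before practical use.

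## 8 Appendix

**Assumption 8.1.** There is $C_0$ such that $E|\sum_ta_tZ_t|^2\le C_0\sum_t|a_t|^2$ for all finitely supported complex sequences $(a_t)$.

**Assumption 8.2.** For each $x\in I$ there is a continuous distribution function $F_x$ with two properties. First, $|S^{0,n}Z(x)|$ converges in distribution to $F_x$. Second, the empirical distribution function of $|S^{t,b}Z(x)|$, $0\le t\le n-b$, converges pointwise to $F_x$ in probability.

**Assumption 8.3.** There is $L>0$ such that, for all $n$ and all real sequences $f,g$, the laws of $(f(t)+Z_t)_{t=1}^n$ and $(g(t)+Z_t)_{t=1}^n$ are at total variation distance at most $L(\sum_{t=1}^n|f(t)-g(t)|^2)^{1/2}$.

Assumption 8.1 holds if $\sum_\tau\sup_t|\operatorname{cov}(Z_t,Z_{t+\tau})|<\infty$. Assumption 8.2 says that subsampling works for the noise alone; see Lenart (2013) for mixing APC series. Assumption 8.3 is used only for the lower bound. It holds for Gaussian noise whose covariance matrices have eigenvalues bounded away from zero.

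For a concrete class, let $Z_t=\sigma(t)e_t$, where $\sigma$ is almost periodic and bounded away from zero, and the $e_t$ are i.i.d. with mean zero and variance one. Assumption 8.1 is then immediate. By Lindeberg's theorem and the uniform existence of mean values, $S^{t,\ell}Z(x)$ has a non-zero Gaussian limit as $\ell\to\infty$, uniformly in $t$. Disjoint blocks are independent, so the empirical distribution function has variance $O(b/n)$. This gives Assumption 8.2. If the $e_t$ are Gaussian, all three assumptions hold.

Below, $C$ and $c$ are positive constants that do not depend on the sample size, the tested frequency or the cell. In the proofs of Theorems 8.2 and 8.3 they also do not depend on $h$.

**Theorem 8.1.**

*(i) A countable symmetric set $\Psi\subset\mathbb T$ is the set of frequencies of a real almost periodic function satisfying (1) if and only if it is scattered.*

*(ii) Let $\phi$ be consistent, and let each $R_n(\cdot,\mu)$ be lower semicontinuous. If $\Psi(\mu)\cap I$ is not scattered, then $\mathcal G(\phi,\mu)$ is uncountable. If $\Psi(\mu)\cap I$ is dense in $I$, then $\mathcal G(\phi,\mu)$ is comeagre in $I$.*

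**Proof.** Let $D$ be a non-empty set without isolated points. Then $\bar D$ is perfect. Any $G_\delta$ set containing $D$ is comeagre in $\bar D$, and it remains comeagre, hence uncountable, after countably many points are removed.

For (ii), apply this observation to
$$\bigcap_{k}\bigcup_{n\ge k}\{x\in I:R_n(x,\mu)>1-1/k\},$$
which is a $G_\delta$ set containing $\Psi\cap I$.

For necessity in (i), apply it to
$$\bigcap_k\bigcup_{\psi\in\Psi}\{x:\langle x-\psi\rangle<|m(\psi)|/k\}.$$
If $\Psi$ is not scattered, this set contains a point $x\notin\Psi$. At that point the terms of (1) are unbounded.

For sufficiency, recall that a scattered subset of $\mathbb T$ is a $G_\delta$ set (Kuratowski, 1966, §24). Write $\Psi=\{\psi_1,\psi_2,\dots\}=\bigcap_kO_k$ with $O_k$ open and decreasing. Choose $r_k\in(0,1)$ so that the arc of radius $r_k$ about $\psi_k$ lies in $O_k\setminus\{\psi_1,\dots,\psi_{k-1}\}$. Every point of $\mathbb T$ belongs to only finitely many of these arcs.

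Put $a(\psi_k)=2^{-k}r_k$ and $m(\psi)=\min\{a(\psi),a(-\psi)\}$. These coefficients define a real almost periodic function with set of frequencies $\Psi$. Since $|\sin(u/2)|\ge\langle u\rangle/\pi$, for each $x$ the $k$th term of (1) is at most $\pi2^{-k}$ for all but finitely many $k$. ∎

**Theorem 8.2.** *Under Assumptions 8.1 and 8.2, the subsampling procedure has the following properties.*

*(i) It is consistent, it detects at rate $n^{-1/2}$ on $\mathcal A_2$, and each $R_n(\cdot,\mu)$ is lower semicontinuous.*

*(ii) For every $\mu\in\mathcal A_2$, $R_n(\cdot,\mu)\to\alpha$ in $\lambda$-measure.*

*(iii) If $\mu\in\mathcal A_1$ and $x\in I$ satisfies (2), then $R_n(x,\mu)\to\alpha$.*

*(iv) If $\mu\in\mathcal A_p$ with $p\le1$, then (2) holds outside an $\mathcal H^{p/2}$-null set. In particular, $\mathcal H^{p/2}(\mathcal E(\phi,\mu))=0$.*

**Proof.** Define a seminorm in $f$ by
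$$\Delta_n(x;f)^2=|S^{0,n}f(x)|^2+\frac1{n-b+1}\sum_{t=0}^{n-b}|S^{t,b}f(x)|^2 .$$
The geometric sum formula, Assumption 8.1 and Parseval's identity give, for $x\in I$,
$$\Delta_n(x;1)\le\frac C{\sqrt b},\qquad E\Delta_n(x;Z)^2\le2C_0,\qquad\int_I\Delta_n(y;f)^2dy\le4\pi\|f\|_\infty^2. \tag{5}$$
Also $E\bar X_n^2\le C$. A fraction at least $\alpha$ of the block statistics are $\ge g_n$, so $\sqrt\alpha\,g_n$ is at most their root mean square. The centred test rejects exactly when $(1+\sqrt{b/n})T_n>g_n$.

*(i)* The statistic and both critical values are continuous in $x$. Lower semicontinuity follows from Fatou's lemma. If $x\in\Psi\cap I$, then $T_n/\sqrt n\to|m(x)|>0$ in probability, while $g_n=O_P(\sqrt b)$. This proves consistency.

For detection, put $Y=\mu+Z$ and $V=\Delta_n(x;Y-\bar Y_n)$. By (5), $\int_I EV^2d\lambda\le C$. Adding $hn^{-1/2}v_{x,\theta}$ to the data adds $he^{i\theta}/2+O(h/n)$ to the full-sample transform. It changes each block statistic by at most $2h\sqrt{b/n}$. Hence, for fixed $h$ and uniformly in $x$ and $\theta$,
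$$T_n\ge h/2-V-o(1),\qquad g_n\le V/\sqrt\alpha+o(1).$$
Markov's inequality gives $\liminf_n\beta_n(\mu,hn^{-1/2})\ge1-C/h^2$.

For the remaining parts we use a lemma.

**Lemma 8.1.** *If $x\in I$ and $\Delta_n(x;\mu)\to0$ along a subsequence, then $R_n(x,\mu)\to\alpha$ along that subsequence.*

*Proof.* By (5), $\Delta_n(x;\mu-\bar X_n)\to0$ in probability. Thus $T_n$ converges in distribution to $F_x$, and so does $(1+\sqrt{b/n})T_n$.

For $\zeta>0$, the fraction of block statistics that differ from $|S^{t,b}Z(x)|$ by more than $\zeta$ is at most $\Delta_n(x;\mu-\bar X_n)^2/\zeta^2$. Their empirical distribution function therefore converges to $F_x$ in probability. Consequently $P(z_-\le g_n\le z_+)\to1$ whenever $F_x(z_-)<1-\alpha<F_x(z_+)$. By continuity, $F_x(z_\pm)$ can be taken arbitrarily close to $1-\alpha$, which proves the lemma. □

*(ii)* If $f$ is a trigonometric polynomial, then $\Delta_n(x;f)\to0$ outside a finite set. Approximate $\mu$ uniformly by such polynomials and use the last bound in (5). This shows that $\Delta_n(\cdot\,;\mu)\to0$ in measure. Every subsequence has a further subsequence converging almost everywhere, and Lemma 8.1 applies along it.

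*(iii)* Put $\omega(r)=r^{-1/2}\sum_{\langle\psi-x\rangle\le r}|m(\psi)|$. This function is bounded on $(0,\infty)$ and tends to zero as $r\to0$. Splitting the frequencies at the distances $2^k/\ell$ from $x$ gives
$$\sup_t|S^{t,\ell}\mu(x)|\le\sum_\psi|m(\psi)|\min\Big\{\sqrt\ell,\frac{\pi}{\sqrt\ell\,\langle\psi-x\rangle}\Big\}\le2\pi\sum_{k\ge0}2^{-k/2}\omega(2^k/\ell).$$
The right side tends to zero as $\ell\to\infty$ by dominated convergence. Now apply Lemma 8.1.

*(iv)* Put $s=p/2$ and $\chi=\sum_\psi|m(\psi)|^p\delta_\psi$. Let $B(x,r)$ be the closed arc of radius $r$ about $x$. Since $p\le1$, we have $\omega(r)^p\le r^{-s}\chi(B(x,r))$. It suffices to show, for each $\zeta>0$, that
$$E_\zeta=\{x\notin\Psi:\limsup_{r\to0}r^{-s}\chi(B(x,r))>\zeta\}$$
is $\mathcal H^s$-null.

Let $\Psi_0\subset\Psi$ be finite. Each point of $E_\zeta$ is the centre of arbitrarily short arcs that miss $\Psi_0$ and satisfy $\chi(B(x,r))>\zeta r^s$. The $5r$-covering lemma gives
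$$\mathcal H^s(E_\zeta)\le10^s\chi(\mathbb T\setminus\Psi_0)/\zeta .$$
The right side tends to zero as $\Psi_0$ increases to $\Psi$. ∎

**Theorem 8.3.** *Let $0<\gamma<1/2$ and let Assumption 8.1 hold. The peak procedure is consistent and detects at rate $n^{-\gamma}$ on $\mathcal A_2$. For every $p\in(0,2]$ and every $\mu\in\mathcal A_p$, we have $R_n(x,\mu)\to0$ for all $x\in I$ outside a set of dimension at most $d(\gamma,p)$.*

**Proof.** Put
$$W(u)=\frac1N\sum_{t=1}^Nw(t/N)\cos\big(u(t-N/2)\big).$$
By the symmetry of $w$, the transform $H$ sends $e^{i\psi t}$ to $e^{i\psi N/2}W(y-\psi)$. We have $W(0)\to1$, and Poisson summation gives, for every $k$,
$$|W(u)|+|W'(u)|/N\le C_k(1+N\langle u\rangle)^{-k}. \tag{6}$$
If $|u|\le1/N$, all the arguments $u(t-N/2)$ lie in $[-1/2,1/2]$. Hence, for large $N$,
$$W(u)\ge3/4,\qquad uW'(u)\le-cN^2u^2\qquad(|u|\le1/N). \tag{7}$$
Write $\|f\|_J=\sup_{\bar J}\big(|Hf|+|(Hf)'|/N\big)$.

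**Lemma 8.2.** *For $\mu\in\mathcal A_p$,*
$$E\|Z\|_J^2\le C/N,\qquad\sum_J\|\mu\|_J^2\le C,\qquad\sum_J\sup_{\bar J}|H\mu|^\kappa\le C .$$

*Proof.* Cells have length between $1/(2N)$ and $1/N$. For smooth $G$ we have $\sup_{\bar J}|G|^2\le2|J|^{-1}\int_J|G|^2+2|J|\int_J|G'|^2$. Therefore
$$\|f\|_J^2\le CN\sum_{k=0}^2\int_J|N^{-k}(Hf)^{(k)}(y)|^2dy .$$
Assumption 8.1 now gives the first bound, and Parseval's identity gives the second. The second implies the third when $p>1$. For $p\le1$,
$$\sum_J\sup_{\bar J}|H\mu|^p\le\sum_\psi|m(\psi)|^p\sum_J\sup_{y\in\bar J}|W(y-\psi)|^p .$$
The inner sum is bounded by (6) with $kp>1$. □

*Consistency.* Uniform approximation by trigonometric polynomials and (6) give $|H\mu(x)|\to|m(x)|$. Also $HZ(x)\to0$ in probability. So for $x\in\Psi\cap I$, the first rule in (4) rejects with probability tending to one.

*Detection.* Let the mean be $\mu+\rho v_{x,\theta}$, where $h>8$ and $\rho=hn^{-\gamma}\ge hN^{-\gamma}/2$. Let $J$ be the cell containing $x$. On $\bar J$, write
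$$HX(y)=\frac\rho2e^{i(\theta+xN/2)}\big(W(y-x)+Q(y)\big),\qquad q=\sup_{\bar J}\big(|Q|+|Q'|/N\big).$$
Then
$$q\le\frac{2(\|\mu\|_J+\|Z\|_J)}{\rho}+\frac CN .$$
The last term bounds the contribution of the frequency $-x$, by (6). Let $\mathbf P$ and $\mathbf E$ include averaging over $x\sim\lambda$ and over $\theta$. Lemma 8.2 gives
$$\mathbf Eq^2\le CN^{2\gamma-1}/h^2+C/N^2 . \tag{8}$$
In particular, $\mathbf P(q\le1/4)\to1$.

On this event $a_J\ge\rho/4>N^{-\gamma}$. Moreover, for $y\in\bar J$ and $u=y-x$, (6) and (7) give
$$u\,\frac d{dy}|W(y-x)+Q(y)|^2\le-cN^2u^2+CNq|u| .$$
Thus $|HX|$ strictly decreases as $y$ moves away from $x$, once $|u|>Cq/N$. It follows that $|\hat y_J-x|\le Cq/N$. By (8) and Markov's inequality, $Cq/N$ exceeds $N^{\gamma-3/2}$ with probability at most $C/h^2+o(1)$. This proves detection.

*Exceptional set.* Fix $\eta\in(0,1)$ and put $r=N^{\gamma-3/2}$. For large $N$, we have $N^{-\gamma}\le1/\log N$ and, for every cell,
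$$P(\|Z\|_J>N^{-\gamma}/2)\le CN^{2\gamma-1}<\eta/2 .$$
Suppose that $x\in J$ and $R_N(x,\mu)>\eta$. By (4), one of two cases occurs.

1. We have $\sup_{\bar J}|H\mu|>1/(2\log N)$. By Lemma 8.2, there are at most $C(\log N)^\kappa$ such cells.
2. We have $\sup_{\bar J}|H\mu|>N^{-\gamma}/2$ and $P(|x-\hat y_J|\le r)>\eta/2$. At most $CN^{\kappa\gamma}$ cells satisfy the first of these inequalities.

Within a cell, the events $\{|x-\hat y_J|\le r\}$ are disjoint for points $x$ more than $2r$ apart. The points of the second kind in that cell are therefore covered by at most $2/\eta$ intervals of length $4r$.

Hence $\{x:R_N(x,\mu)>\eta\}$ has a cover by intervals whose lengths, raised to the power $s$, sum to at most
$$C_{\eta,s}\big((\log N)^\kappa N^{-s}+N^{\kappa\gamma-s(3/2-\gamma)}\big).$$
For $s>d(\gamma,p)$, this is summable over powers of two. Since $R_n=R_N$, the set $\{x:\limsup_nR_n(x,\mu)>\eta\}$ is $\mathcal H^s$-null. Take the union over $\eta=1/2,1/3,\dots$. ∎

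**Theorem 8.4.** *Let Assumption 8.3 hold, and let $0<\gamma\le1/2$ and $0<p\le2$. Let $\phi$ be any procedure that detects at rate $n^{-\gamma}$ on $\mathcal A_p$.*

*(i) For a generic $\mu\in\mathcal A_p$, $\dim\mathcal G(\phi,\mu)\ge d(\gamma,p)$.*

*(ii) If $\gamma=1/2$ and $p>1$, then $\lambda(\mathcal G(\phi,\mu))=1$ for a generic $\mu\in\mathcal A_p$.*

**Proof.** The quantity $R_n(x,f)$ is a Borel function of $(x,f(1),\dots,f(n))$. By Assumption 8.3,
$$|R_n(x,f)-R_n(x,g)|\le L\Big(\sum_{t=1}^n|f(t)-g(t)|^2\Big)^{1/2}. \tag{9}$$
We need two lemmas. The first makes the power uniform on a ball.

**Lemma 8.3.** *Let $O\subset\mathcal A_p$ be non-empty and open, and let $\eta>0$. There are integers $h,n_*\ge1$ and a closed ball $\mathcal B\subset O$, with centre $\mu_0$ and radius $2\epsilon<1$, with the following properties. Call a sequence $n$-admissible if it agrees on $\{1,\dots,n\}$ with an element of $\mathcal B$.*

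*(a) For $n\ge n_*$, every $n$-admissible $f$ satisfies $\beta_n(f,hn^{-\gamma})\ge1-\eta$.*

*(b) If $p>1$, every real $f$ with $\max_{1\le t\le n}|f(t)-\mu_0(t)|\le\epsilon$ is $n$-admissible.*

*Proof.* For positive integers $h$ and $n_*$, the set
$$\{\mu\in\mathcal A_p:\beta_n(\mu,hn^{-\gamma})\ge1-\eta\text{ for all }n\ge n_*\}$$
is closed by (9). These sets cover $\mathcal A_p$ by Definition 3.2. By Baire's theorem, one of them contains a ball lying in $O$. This proves (a).

For (b), take the values of $f-\mu_0$ on $\{1,\dots,n\}$, append zeros up to a length $T$, and repeat periodically. The resulting function has at most $T$ non-zero coefficients, each of modulus at most $n\epsilon/T$. Its norm is at most $\epsilon+n\epsilon T^{1/p-1}$, which is below $2\epsilon$ for large $T$. □

With the objects of Lemma 8.3, put
$$\rho=hn^{-\gamma},\qquad r=\frac{\eta}{L\rho n^{3/2}},\qquad M=\Big\lfloor\frac{\epsilon^2\rho^{-\kappa}}{4\log n}\Big\rfloor .$$
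Let $0\le n'<n$, with $n'=0$ if $p\le1$. Let $f$ satisfy $|f(t)-\mu_0(t)|\le\epsilon$ for $1\le t\le n'$, and $f(t)=\mu_0(t)$ for $t>n'$. Let $\nu$ be a probability measure with $\nu\le D\lambda$ for some constant $D$.

Draw $x_1,\dots,x_M$ from $\nu$ and uniform phases $\theta_1,\dots,\theta_M$, all independently. With $\tau_r$ the uniform law on $[-r,r]$, define
$$\xi(t)=\mathbf 1\{n'<t\le n\}\,\rho\sum_{i=1}^Mv_{x_i,\theta_i}(t),\qquad\tilde\nu=\frac1M\sum_{i=1}^M\delta_{x_i}*\tau_r .$$
From now on, $P$ and $E$ refer to these random choices. Note that $E\tilde\nu=\nu*\tau_r$.

**Lemma 8.4.** *For all $n$ beyond a threshold that does not depend on $n'$, $f$ or $\nu$, there is an event $\Omega$ with $P(\Omega)\ge1-2/n$ on which $\|\xi\|_\infty\le\epsilon$ and $f+\xi$ is $n$-admissible. Moreover,*
$$E\int_I\big(1-R_n(y,f+\xi)\big)\,\tilde\nu(dy)\le\eta+L\rho\sqrt{n'}+D(\eta+2/n). \tag{10}$$

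*Proof.* Take $n\ge\max(n_*,3)$ so large that $\rho\le1$ and $M\ge2$. If $p\le1$, then always
$$\Big\|\rho\sum_iv_{x_i,\theta_i}\Big\|_{(p)}\le3M\rho^p\le\epsilon .$$
If $p>1$, Hoeffding's inequality gives
$$P(\|\xi\|_\infty>\epsilon)\le2n\exp\big(-\epsilon^2/(2M\rho^2)\big)\le2/n,$$
and Lemma 8.3(b) applies. This proves the first assertion. The same assertion holds for the sum $\xi'$ obtained by omitting the term $i=1$.

Let $y=x_1+u$, where $u\sim\tau_r$ is independent of everything else. By symmetry, the left side of (10) equals
$$E\big[\mathbf 1\{y\in I\}\big(1-R_n(y,f+\xi)\big)\big].$$
On $\{1,\dots,n\}$, the Euclidean distance between $\xi$ and $\xi'+\rho v_{y,\theta_1}$ is at most $\rho rn^{3/2}+\rho\sqrt{n'}$. By (9), replacing the first sequence by the second changes the expectation by at most $\eta+L\rho\sqrt{n'}$.

The variables $y$, $\theta_1$ and $\xi'$ are independent. The law of $y$, restricted to $I$, is at most $D\lambda$. After the replacement, the expectation is therefore at most
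$$D\,E\big[1-\beta_n(f+\xi',\rho)\big]\le D(\eta+2/n),$$
by Lemma 8.3(a). □

*Proof of (i).* Fix $0<s<d(\gamma,p)$, so that $s<1$. It suffices to show that $\{\mu:\dim\mathcal G(\phi,\mu)\ge s\}$ is comeagre, and then to intersect over rational $s$.

We use two standard results.

- In the Banach–Mazur game, two players alternately choose non-empty open sets $O_1\supset O_1'\supset O_2\supset O_2'\supset\cdots$. A set is comeagre if the second player can force the intersection to lie in it (Kechris, 1995, Theorem 8.33).
- A compact set has dimension at least $s$ if it carries a probability measure $\nu$ of finite energy $\mathcal I_s(\nu)=\iint|x-y|^{-s}\nu(dx)\nu(dy)$ (Mattila, 1995, Chapter 8).

The energy estimate below is of the kind used for random covering sets; see Persson (2015).

Along with the moves, the second player builds nested compact sets $K_k$ and probability measures $\nu_k$ on $K_k$ with bounded densities. Start with $K_0=I$ and $\nu_0=\lambda$.

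At move $k$, put $\delta=2^{-k-1}$ and $\nu=\nu_{k-1}$, and choose $D$ with $\nu\le D\lambda$. Apply Lemma 8.3 to $O_k$ with $\eta=\delta^3/(8(1+D))$. Then use Lemma 8.4 with $n'=0$, $f=\mu_0$ and a large $n\ge k$. Put
$$A=\{y\in K_{k-1}:R_n(y,\mu_0+\xi)>1-\delta\}.$$

As $n\to\infty$, we have $r\to0$, so the density of $\nu*\tau_r$ converges in $L^1$ to that of $\nu$. By (10), for large $n$,
$$E\tilde\nu(\mathbb R\setminus A)\le(\nu*\tau_r)(\mathbb R\setminus K_{k-1})+\frac{(1+D)\eta+2D/n}{\delta}\le\frac{\delta^2}4 .$$
Hence $P(\tilde\nu(A)\le1-\delta)\le\delta/4$.

Separating the diagonal terms in the energy gives
$$E\,\mathcal I_s(\tilde\nu)\le\mathcal I_s(\nu*\tau_r)+Cr^{-s}/M .$$
The first term tends to $\mathcal I_s(\nu)$, because the densities are uniformly bounded, have uniformly bounded supports and converge in $L^1$. The second is $O(n^{s(3/2-\gamma)-\kappa\gamma}\log n)$, which tends to zero by the choice of $s$. For large $n$, the expectation is thus at most $(1+\delta)\mathcal I_s(\nu)$. By Markov's inequality,
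$$P\big(\mathcal I_s(\tilde\nu)>(1+\delta)^2\mathcal I_s(\nu)\big)\le\frac1{1+\delta}\le1-\frac\delta2 .$$

Fix such an $n=n_k$ with $2/n<\delta/4$. The three failure probabilities, including that of $\Omega$, sum to less than one. So some outcome in $\Omega$ satisfies
$$\tilde\nu(A)>1-\delta,\qquad\mathcal I_s(\tilde\nu)\le(1+\delta)^2\mathcal I_s(\nu).$$
Fix this outcome. Choose a compact $K_k\subset A$ with $\tilde\nu(K_k)>1-\delta$, and let $\nu_k$ be the normalised restriction of $\tilde\nu$ to $K_k$. It has a bounded density, and
$$\mathcal I_s(\nu_k)\le\Big(\frac{1+\delta}{1-\delta}\Big)^2\mathcal I_s(\nu_{k-1}). \tag{11}$$

Let $\mu_1\in\mathcal B$ agree with $\mu_0+\xi$ on $\{1,\dots,n_k\}$. The second player chooses
$$O_k'=\{\mu\in O_k:\|\mu-\mu_1\|_\infty<\delta/(L\sqrt{n_k})\}.$$
By (9),
$$R_{n_k}(y,\mu)>1-2^{-k}\qquad\text{for all }y\in K_k,\ \mu\in O_k' . \tag{12}$$

By (11), the energies $\mathcal I_s(\nu_k)$ are bounded. A weak limit point of $(\nu_k)$ is carried by $K=\bigcap_kK_k$, and it has finite energy by lower semicontinuity. Thus $\dim K\ge s$. If $\mu\in\bigcap_kO_k'$, then (12) gives $K\setminus\Psi(\mu)\subset\mathcal G(\phi,\mu)$. Since $\Psi(\mu)$ is countable, the strategy wins.

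*Proof of (ii).* For $k\ge1$, put $\delta=2^{-k}$ and
$$\mathcal V_k=\Big\{\mu\in\mathcal A_p:\ \lambda\{y:\sup_{n\ge k}R_n(y,\mu)>1-\delta\}>1-\delta\Big\}.$$
This set is open by (9) and Fatou's lemma. By the Borel–Cantelli lemma, every $\mu\in\bigcap_k\mathcal V_k$ satisfies $\lambda(\mathcal G(\phi,\mu))=1$. It remains to show that $\mathcal V_k$ meets every non-empty open set $O$.

Apply Lemma 8.3 to $O$ with $\eta=\delta^2/20$. Choose an integer $a\ge2$ with $Lh/\sqrt a\le\eta$, and put $n_j=a^j$. Fix a large $j_0$ with $n_{j_0}\ge k$, and set $f_{j_0}=\mu_0$. We construct sequences $f_j$ that are within $\epsilon$ of $\mu_0$ up to time $n_j$ and equal to $\mu_0$ afterwards. Put
$$U_j=\{y\in I:R_{n_i}(y,f_j)\le1-\delta\text{ for all }j_0<i\le j\},$$
so that $U_{j_0}=I$. We stop as soon as $\lambda(U_j)<\delta$.

Suppose that $\lambda(U_{j-1})\ge\delta$. Use Lemma 8.4 with $n=n_j$, $n'=n_{j-1}$, $f=f_{j-1}$, $\nu=\lambda$ and $D=1$. Here $L\rho\sqrt{n'}=Lh/\sqrt a\le\eta$. Put
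$$A=\{y\in U_{j-1}:R_n(y,f_{j-1}+\xi)>1-\delta\}.$$
The measures $\lambda*\tau_r$ and $\lambda$ agree on $I$ except within distance $r$ of the endpoints. Therefore (10) gives
$$E[\mathbf 1_\Omega\,\tilde\nu(A)]\ge\delta-\frac{2r}{|I|}-\frac{3\eta+2/n}\delta-\frac2n\ge\frac\delta2,$$
provided $j_0$ was chosen large enough.

Let $\tilde g$ be the density of $\tilde\nu$. Since $\gamma=1/2$ and $\kappa=2$, we have $rM\ge c/\log n$. Hence
$$E\int\tilde g^2\le\frac1{|I|}+\frac1{2rM}\le Cj .$$
By the Cauchy–Schwarz inequality,
$$\frac{\delta^2}4\le|I|\;E[\mathbf 1_\Omega\,\lambda(A)]\;E\!\int\tilde g^2 .$$
So some outcome in $\Omega$ has $\lambda(A)\ge c/j$, with $c$ independent of $j$. For this outcome, set $f_j=f_{j-1}+\xi$.

The perturbation is supported on $(n_{j-1},n_j]$. It keeps $f_j$ within $\epsilon$ of $\mu_0$ and leaves the earlier rejection probabilities unchanged. Thus $U_j=U_{j-1}\setminus A$ and
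$$\lambda(U_j)\le\lambda(U_{j-1})-c/j .$$
The harmonic series diverges, so the construction stops at some $j$. By Lemma 8.3(b), an element of $\mathcal B$ agrees with $f_j$ on $\{1,\dots,n_j\}$. This element lies in $\mathcal V_k\cap O$. ∎

Theorem 8.4(i) gives the lower bound in (3). Theorem 8.3 gives the upper bound for $\gamma<1/2$, and Theorem 8.2(i) and (iv) give it for $\gamma=1/2$ and $p\le1$. In the remaining case $d(\gamma,p)=1$, and Theorem 8.2(i) supplies a procedure with the required power. This proves (3).
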